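# Unweighted Online Manipulation Is PSPACE-Complete for the Sum-of-Squared-Ranks Rule

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online manipulation, votes are cast openly and one at a time, and a coalition must reach its goal whatever the remaining voters do. Hemaspaandra, Hemaspaandra, and Rothe showed that this problem can be PSPACE-complete, and $\Sigma_{2k}^p$-complete for $k$ manipulators. Their election system reads a boolean formula from a candidate's name. We obtain the same completeness results for scoring rules with *unweighted voters* and *polynomially bounded scores*. One such rule elects the candidates whose sum of squared ranks is smallest.

More generally, let $f$ be a polynomial that is integer-valued and nondecreasing on the positive integers, and elect the candidates who minimize the sum of $f(\text{rank})$. If $f$ has degree at least two, then unweighted online manipulation, with the number of candidates unbounded, is PSPACE-complete, and it is $\Sigma_{2k}^p$-complete for each fixed bound $k\ge1$ on the number of manipulators. For $k\ge 2$, the latter result needs the degree condition unless the polynomial hierarchy collapses: for degree one, which is the Borda rule, we place the problem in level $\min(2k-1,\lfloor4\sqrt k\rfloor)$.

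**Keywords:** computational social choice, online manipulation, polynomial hierarchy, PSPACE, scoring rules

## 1. INTRODUCTION

A strategic voter in a roll-call election has seen the earlier ballots but has to act before seeing the later ones. Hemaspaandra, Hemaspaandra, and Rothe [9] formalized the resulting decision as the *online manipulation* problem. They proved that it is in PSPACE whenever winners can be computed in polynomial time, and in $\Sigma_{2k}^p$ if at most $k$ manipulators have yet to vote. Their main result is that some election system attains these bounds.

That system is tailored to the reduction. It parses a candidate's name as a formula, uses the voters' names to decide who sets which variables, and elects everybody or nobody. One would like to know whether the same complexity arises when a rule merely adds up small numbers of points and all voters count equally. Such a rule leaves a reduction little to work with. Every voter has the same possible moves, and the outcome is determined by one small integer per candidate, which records neither who voted how nor when.

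We show that this is enough. Charge a candidate $f(i)$ penalty points for each ballot that ranks her $i$th, and elect the least penalized candidates. For $f(i)=i$ this is the Borda rule. For $f(i)=i^2$ it minimizes the squared mean rank plus the variance of the rank, and so favors candidates who are not divisive. For every nondecreasing integer-valued polynomial $f$ of degree at least two, we prove the following about unweighted voters.

- Online manipulation is PSPACE-complete, even if the coalition accepts only its favorite candidate (Theorem 1).
- With at most $k$ manipulators it is $\Sigma_{2k}^p$-complete, for every $k\ge1$ (Theorem 2).
- The same two classifications hold for destructive manipulation. If the voting order is unknown, constructive manipulation is $\Sigma_2^p$-complete (Theorem 7).

So one simple rule attains all of these upper bounds of [9]. The problem is $\Sigma_2^p$-complete already for a lone manipulator, whose offline problem is in P [1]. We also show that Borda does not attain the $\Sigma_{2k}^p$ bound for any $k\geq2$, unless the polynomial hierarchy collapses (Theorem 5).

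*Related Work.*

The closest work is [9]. For scoring rules, it shows that unweighted online manipulation of $k$-approval and $k$-veto is in P. Its lower bounds for scoring rules use binary weights, and the highest of them is $\mathrm{P}^{\mathrm{NP}}$-completeness, for veto. The same authors obtained PSPACE-completeness for online voter control [10] and online bribery [11], again with specially constructed systems. In [10] they ask, for control, whether natural systems can be that hard. We know of no published PSPACE-hardness result for unweighted online manipulation of a scoring rule.

Recent PSPACE-completeness results in voting concern other problems. Elkind [7] treats equilibria of sequential plurality voting in which each voter has her own utilities and her own set of permitted ballots. Cleveland, de Keijzer, and Polukarov [4] treat sequential primaries, and Dickey, Psomas, and Terzoglou [6] treat winner determination for Stable Voting.

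Offline unweighted coalitional manipulation was shown NP-complete for a scoring rule by Xia, Conitzer, and Procaccia [15], and for Borda in [2, 5]; see also [12]. From this literature, in particular [5], we take the description of a list of ballots by a candidate-by-position count matrix. Our gadgets use Prouhet's classical construction of sets with equal power sums. Sets with equal power sums were used in NP-hardness proofs by Gandikota, Ghazi, and Grigorescu [8].

## 2. PRELIMINARIES

*Scoring Rules.*

Votes are total orders of the candidates, and rank 1 is best. A *penalty polynomial* is a polynomial $f$ that is integer-valued and nondecreasing on the positive integers. The penalty $\mathrm{pen}(a)$ of candidate $a$ is the sum, over all votes, of $f$ applied to $a$'s rank. The system $\mathcal E_f$ elects all candidates of minimum penalty. For $m$ candidates it is the scoring rule with $\alpha_i=f(m)-f(i)$.

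Write $\Delta f(t)=f(t+1)-f(t)$. Shifting $f$ or scaling it by a positive factor does not change $\mathcal E_f$. So for nonconstant $f$ we assume that $f(1)=0$ and that the numbers $\Delta f(t)$, $t\ge1$, have greatest common divisor 1. We denote the degree of $f$ by $q$. Then $\kappa=\Delta^qf$ is a positive integer.

*Combinatorial Background.*

Let $[b]=\{1,\dots,b\}$. A finitely supported function $\xi$ *annihilates* a function $\chi$ if $\sum_t\xi(t)\chi(t)=0$. Define $c=(c_0,\dots,c_q)$ by $c_j=(-1)^{q-j}\binom qj$. We use four standard facts.

- **(F1)** $f(g+t)=\sum_{r=0}^q\Delta^rf(g)\binom tr$ and $\sum_jc_jf(t+j)=\kappa$.
- **(F2)** A function on $q+1$ consecutive integers annihilates all polynomials of degree less than $q$ exactly if it is a multiple of $c$.
- **(F3)** A function on $\{0,1\}^{q+1}$ annihilates all polynomials of degree at most $q$ exactly if it is a multiple of $\iota\mapsto(-1)^{\iota_1+\dots+\iota_{q+1}}$.
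- **(F4)** (König) A nonnegative integer square matrix whose row and column sums all equal $N$ is a sum of $N$ permutation matrices.

*Complexity-Theoretic Background.*

Completeness is with respect to polynomial-time many-one reductions. We reduce from formulas
$$\Psi=\forall Y_1\,\exists X_1\cdots\forall Y_k\,\exists X_k\ \varphi,\tag{1}$$
where the $Y_\rho$ and $X_\rho$ are disjoint sets of boolean variables and $\varphi$ is in conjunctive normal form. Deciding whether $\Psi$ is true is $\Pi_{2k}^p$-complete for each fixed $k\geq 1$, and is PSPACE-complete if $k$ is part of the input [13, 14].

## 3. THE MODEL OF ONLINE MANIPULATION

We use the model of [9]. An instance specifies the candidates, the votes already cast, and the order of the remaining voters. Each remaining voter is marked as a manipulator or a nonmanipulator, and the first is a manipulator. The instance also gives the coalition's preference order $\sigma$ and a candidate $d$. Every voter sees all earlier votes.

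The problem online-$\mathcal E$-UCM asks whether the manipulators have a strategy under which, however the nonmanipulators vote, some candidate $a\ge_\sigma d$ is a winner. In online-$\mathcal E$-UCM$_{\rm UW}$, some such candidate must be the only winner. In the destructive problem online-$\mathcal E$-DUCM, no candidate $a\le_\sigma d$ may be a winner. The suffix $[k]$ restricts a problem to instances with at most $k$ remaining manipulators. All voters are unweighted.

A *run* is a maximal group of consecutive remaining voters on the same side. Each run contributes one quantifier to the question. So for systems with polynomial-time winner problems, these problems are in PSPACE [3] and their $[k]$ versions are in $\Sigma_{2k}^p$, as in [9, Theorems 3 and 4]. It remains to prove hardness.

## 4. GENERAL RESULTS

**THEOREM 1.** *Let $f$ be a penalty polynomial of degree at least two. (1) The problems online-$\mathcal E_f$-UCM and online-$\mathcal E_f$-UCM$_{\rm UW}$ are PSPACE-complete, even if $d$ is first in $\sigma$. (2) The problem online-$\mathcal E_f$-DUCM is PSPACE-complete, even if $d$ is last in $\sigma$.*

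**THEOREM 2.** *Let $f$ be a penalty polynomial of degree at least two, and let $k\ge1$. Then online-$\mathcal E_f$-UCM$[k]$ and online-$\mathcal E_f$-DUCM$[k]$ are $\Sigma_{2k}^p$-complete.*

The number of candidates is unbounded in these theorems. If it is fixed, there are only polynomially many penalty vectors, and backward induction takes polynomial time.

Both theorems come from one game. A *rank game* consists of positive integers $b$ and $g$, nonnegative integer *demands* $D_1,\dots,D_b$, all written in unary, and a sequence of turns. Each turn belongs to one of two players, Demoter (she) and Promoter (he). A move is a permutation $\pi$ of $[b]$. A move of Promoter charges $f(\pi(a))$ to each $a\in[b]$, and a move of Demoter charges $f(g+\pi(a))$. Demoter wins if in the end every $a$ has been charged at least $D_a$. Otherwise Promoter wins.

**THEOREM 3.** *Fix a penalty polynomial $f$ of degree at least two and a constant $g_0$. Given a formula $\Psi$ as in (1), one can construct in polynomial time a rank game with $g\ge g_0$ and exactly $k$ turns of Promoter such that Demoter has a winning strategy if $\Psi$ is true and Promoter has one if $\Psi$ is false. Either player may be prescribed to move first.*

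The proof is deferred to the appendix. It has three main ingredients.

First, if $g$ is large and the demands are nearly tight, then the single demand of a candidate fixes several moments of the positions that Demoter gives her. We use this to confine each candidate to a few intended options, and these options form a network that checks $\varphi$.

Second, the charges made by Promoter are comparatively tiny, but they determine how much Demoter may draw from certain sources in the network. This is how he sets the universal variables.

Third, Demoter must be kept from postponing her choices. For each existential variable there is a position that she can assign only a limited number of times before the way she assigns it reveals the variable's value. These limits enforce the order of the quantifiers.

The next lemma turns rank games into elections.

**LEMMA 4.** *For each nonconstant penalty polynomial $f$ there is a constant $g_0$ with the following property. Given a rank game with $g\ge g_0$ and given $\varepsilon\in\{0,1\}$, one can construct in polynomial time a candidate set, consisting of $[b]$, a candidate $p$, and $g-1$ padding candidates, together with a list of votes already cast, such that the following hold when one voter is added for each turn of the game.*

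1. *Every padding candidate ends with a larger penalty than $p$.*
2. *If Demoter wins the game, her voters can force*
$$\mathrm{pen}(a)\ge\mathrm{pen}(p)+\varepsilon\quad\text{for all }a\in[b].\tag{2}$$
*If Promoter wins the game, his voters can force (2) to fail.*

PROOF. Let $m=b+g$, and let Demoter have $N$ turns and Promoter $k$ turns. The $m$ cyclic shifts of a vote give all candidates equal penalties. Suppose candidates $a$ and $a'$ are adjacent in that vote, and exchange them in the shift in which they have ranks $t$ and $t+1$. This transfers $\Delta f(t)$ penalty points from one to the other, in a direction that we can choose.

Some fixed integer combination of the numbers $\Delta f(t)$ equals 1. So if $g_0$ is large enough, then $O(m)$ votes transfer one point from any given candidate to a padding candidate, apart from adding a common amount to all penalties. Let $T=(N+k)f(m)+1$. Transfer $T$ points from $p$, and transfer $T-kf(m)+D_a-\varepsilon\geq0$ points from each $a\in[b]$. This takes polynomially many votes and ensures the first statement.

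Call a vote on Demoter's side *normal* if it ranks $p$ first and $[b]$ in the last $b$ places. Call a vote on Promoter's side normal if it ranks $[b]$ in the first $b$ places and $p$ last. Normal votes correspond to moves of the game. If all remaining votes are normal, then in the end
$$\mathrm{pen}(a)-\mathrm{pen}(p)=(\text{total charge to }a)-D_a+\varepsilon .$$
Any vote can be replaced by a normal one with the same order on $[b]$. On Demoter's side this decreases none of the differences $\mathrm{pen}(a)-\mathrm{pen}(p)$, and on Promoter's side it increases none. So the voters of the player who wins the game succeed by following that player's strategy, treating each opposing vote as its normal replacement. □

PROOF OF THEOREMS 1 AND 2. Apply Theorem 3 and then Lemma 4 to $\Psi$. The player who represents the coalition moves first.

Let the coalition be Demoter's voters, and let $d=p$ be first in $\sigma$. Condition (2) says that $p$ is a winner if $\varepsilon=0$, and that $p$ is the only winner if $\varepsilon=1$. This proves part (1) of Theorem 1.

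Now let the coalition be Promoter's $k$ voters. They can force (2) to fail exactly if $\Psi$ is false. For $\varepsilon=1$, failure of (2) means that some member of $[b]$ is a winner. This is the constructive goal if $\sigma$ starts with $[b]$ and $d$ is the last member of $[b]$ in $\sigma$. For $\varepsilon=0$, failure of (2) means that $p$ is not a winner. This is the destructive goal if $d=p$ is last in $\sigma$. Fixing $k$ gives Theorem 2, and letting $k$ vary gives part (2) of Theorem 1. □

## 5. RESULTS FOR THE BORDA RULE

Penalty polynomials of degree one give the Borda rule. Here a vote and its reversal together add the same amount to every penalty. This makes many quantifier alternations redundant.

**THEOREM 5.** *For each $k\ge2$, online-Borda-UCM$[k]$ is in $\Sigma_s^p$, where $s=\min(2k-1,\lfloor4\sqrt k\rfloor)$.*

PROOF. Let $\mathsf X$ and $\mathsf Y$ denote voters of the two sides, in either role. We claim that replacing a segment $\mathsf X^a\mathsf Y^a\mathsf X^a$ of the voting order by $\mathsf X^a$ does not change which side wins. If side $\mathsf X$ wins the shorter game, then in the longer game it follows its strategy in the first group and uses the third group to reverse the votes of the second. If side $\mathsf Y$ wins the shorter game, then it reverses the votes of the first group and treats the third group as the $\mathsf X^a$ of the shorter game. This proves the claim.

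Apply such replacements as long as possible. The first voter remains a manipulator. Afterward, every run other than the first and the last is longer than at least one of its two neighbors.

There are now fewer than $2k$ runs. Otherwise there would be $k$ manipulator runs of length one, and the second of these would have two neighbors.

Moreover, the sequence of run lengths consists of a strictly increasing part followed by a strictly decreasing part. If these parts contain $n_1$ and $n_2$ manipulator runs, then $k\ge(n_1^2+n_2^2)/2\ge(n_1+n_2)^2/4$. So there are at most $2(n_1+n_2)\le4\sqrt k$ runs. Each run is one quantifier, and the first is existential. □

Under a constant $f$ everybody wins. Theorems 2 and 5 therefore give the following.

**COROLLARY 6.** *Suppose the polynomial hierarchy does not collapse. Let $k\ge2$, and let $f$ be a penalty polynomial. Then online-$\mathcal E_f$-UCM$[k]$ is $\Sigma_{2k}^p$-complete if and only if $f$ has degree at least two.*

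## 6. WHEN THE VOTING ORDER IS UNKNOWN

The schedule-robust problem SR-online-$\mathcal E$-UCM asks whether the coalition can reach its constructive goal whatever the order of the remaining voters. By [9, Theorem 13], it is in $\Sigma_2^p$ for all systems with polynomial-time winner problems, and it is complete for a specially constructed one.

**THEOREM 7.** *For each penalty polynomial $f$ of degree at least two, SR-online-$\mathcal E_f$-UCM is $\Sigma_2^p$-complete, even with one manipulator.*

PROOF. Take an instance of online-$\mathcal E_f$-UCM$[1]$ and forget the order of the remaining voters. If the manipulator succeeds in every order, then she succeeds when she is first. Conversely, if she succeeds when she is first, then she has a vote that works against all votes of the others. Since $\mathcal E_f$ ignores the order of the votes, she can cast that vote whenever her turn comes. Hardness now follows from Theorem 2. □

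## 7. CONCLUSIONS AND OPEN QUESTIONS

Online manipulation reaches its general upper bounds for unweighted voters under every rule $\mathcal E_f$ of degree at least two. These are worst-case results, and our reductions use a number of candidates that is a polynomial of high degree.

We have not determined the exact complexity for Borda. In particular, does its online manipulation problem lie in a fixed level of the polynomial hierarchy when the coalition is unbounded? Also, our construction needs the score differences near the bottom of a ballot to be much larger than those near the top. It thus leaves open the rules of the opposite shape, such as the one with scores $1,1/2,\dots,1/m$.

## REFERENCES

[1] J. Bartholdi, C. Tovey, and M. Trick. The computational difficulty of manipulating an election. *Social Choice and Welfare*, 6(3):227–241, 1989.

[2] N. Betzler, R. Niedermeier, and G. Woeginger. Unweighted coalitional manipulation under the Borda rule is NP-hard. In *Proc. IJCAI*, 2011.

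[3] A. Chandra, D. Kozen, and L. Stockmeyer. Alternation. *Journal of the ACM*, 28(1):114–133, 1981.

[4] C. Cleveland, B. de Keijzer, and M. Polukarov. The complexity of strategic behavior in primary elections. arXiv:2602.10290, 2026.

[5] J. Davies, G. Katsirelos, N. Narodytska, and T. Walsh. Complexity of and algorithms for Borda manipulation. In *Proc. AAAI*, 2011.

[6] E. Dickey, A. Psomas, and A. Terzoglou. Stable Voting is PSPACE-complete. arXiv:2607.14366, 2026.

[7] E. Elkind. Subgame-perfect Nash equilibria of plurality voting with abstention: A PSPACE-completeness result for restricted ballots. arXiv:2609.24292, 2026.

[8] V. Gandikota, B. Ghazi, and E. Grigorescu. NP-hardness of Reed–Solomon decoding, and the Prouhet–Tarry–Escott problem. arXiv:1611.03069, 2016.

[9] E. Hemaspaandra, L. Hemaspaandra, and J. Rothe. The complexity of online manipulation of sequential elections. arXiv:1310.6997, 2013. Theorem numbers refer to this version; a longer version is arXiv:1202.6655.

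[10] E. Hemaspaandra, L. Hemaspaandra, and J. Rothe. The complexity of online voter control in sequential elections. arXiv:1203.0411, 2012.

[11] E. Hemaspaandra, L. Hemaspaandra, and J. Rothe. The complexity of online bribery in sequential elections. arXiv:1906.08308, 2019.

[12] E. Hemaspaandra and H. Schnoor. Complexity dichotomies for unweighted scoring rules. arXiv:1604.05264, 2016.

[13] L. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):1–22, 1976.

[14] C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):23–33, 1976.

[15] L. Xia, V. Conitzer, and A. Procaccia. A scheduling approach to coalitional manipulation. In *Proc. ACM EC*, 2010.

## APPENDIX. DEFERRED PROOFS

**Proof of Theorem 3.** Let $\Psi$ be as in (1). Add a new variable to $Y_1$ and, as a positive literal, to every clause. This preserves the truth value of $\Psi$ and makes the all-true assignment satisfy $\varphi$. Let $y_1,\dots,y_n$ be the universal variables, with $y_i\in Y_{\rho_i}$.

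We call the arguments of a move $\pi$ *candidates* and its values *slots*. For a completed play, let $M(a,t)$ be the number of Demoter's moves with $\pi(a)=t$. We say that $a$ *holds* $M(a,t)$ copies of slot $t$. Let $R(a)\geq0$ be the total that Promoter charges to $a$, and let $R(Z)=\sum_{a\in Z}R(a)$. Demoter wins exactly if
$$\sum_tM(a,t)f(g+t)+R(a)\ge D_a\quad\text{for all }a.\tag{3}$$

### Encoding the universal variables

Fix a constant $r_0\geq1$ such that
$$\Delta f(r)>(\kappa-1)r\quad\text{for all }r\ge r_0.\tag{4}$$
It exists because $\Delta f(r)=\kappa r+O(1)$ if $q=2$, and $\Delta f$ grows superlinearly if $q>2$.

Let $r_i=r_0+2(i-1)$ for $1\le i\le n$. There will be $r_n+1$ special candidates called *sensors*, which we number $1,\dots,r_n+1$. Define the sets of sensors
$$Z_i^0=\{1,\dots,r_i\},\qquad Z_i^1=\{1,\dots,r_i-1,\ r_i+1\}.$$
Let $F_i=f(1)+\dots+f(r_i)$ and $\gamma_i=\Delta f(r_i)$, and put
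$$H_i^0=kF_i+(\rho_i-1)\gamma_i,\qquad H_i^1=kF_i,\qquad \Theta_i^\beta=\lfloor H_i^\beta/\kappa\rfloor+1,\qquad Q=\max_{i,\beta}\Theta_i^\beta .$$

**LEMMA 8.** *(1) However Promoter plays, after his $\rho_i$th move Demoter can name a bit $\beta_i$ for which $R(Z_i^{\beta_i})\ge H_i^{\beta_i}+\gamma_i$ is sure to hold at the end. (2) Promoter can play so that the sensors always get the first $r_n+1$ slots and so that, for each $i$, he chooses a bit $\beta_i$ freely at his $\rho_i$th move and ends with $R(Z_i^{1-\beta_i})=H_i^{1-\beta_i}$.*

**Proof of Lemma 8.** (1) A move of Promoter charges at least $F_i$ to each of $Z_i^0$ and $Z_i^1$. The two sets cannot both get the slots $[r_i]$, so one of them is charged at least $F_i+\gamma_i$. If this happens to $Z_i^1$ in one of his first $\rho_i$ moves, take $\beta_i=1$. Otherwise it has happened to $Z_i^0$ in all of them, and we take $\beta_i=0$.

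(2) Promoter gives sensor $s$ slot $s$, except that he exchanges some of the pairs $(r_i,r_i+1)$. If he exchanges the $i$th pair, the charges to $(Z_i^0,Z_i^1)$ are $(F_i+\gamma_i,F_i)$. Otherwise they are $(F_i,F_i+\gamma_i)$. He exchanges the pair in each of his first $\rho_i-1$ moves, and from then on he exchanges it exactly if $\beta_i=0$. ❑ Lemma 8

### A network for the formula

The network has *nodes*, each with a lower bound $\mathrm{lo}$, and *links*. We start with the following nodes. The numbers $K_\rho$ will be fixed shortly.

| Node | Lower bound |
|---|---|
| a variable node for each variable | $-1$ |
| a sensor node $P_s$ for each sensor $s$ | $-Q$ |
| a clause node for each clause | $1$ |
| a test node $(i,\beta)$ for $i\in[n]$, $\beta\in\{0,1\}$ | $\Theta_i^\beta$ |
| a clock node for each $x\in X_\rho$, $\rho\in[k]$ | $K_\rho$ |

A link is a triple $(S,T,S')$ of distinct nodes, and $T$ is its *target*. A link that is *on* takes one unit from $S$ and gives one unit to each of $T$ and $S'$. A link that is *off* does nothing.

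A *chain* from a node $S_0$ with targets $T_1,\dots,T_l$ consists of new nodes $S_1,\dots,S_l$, each with lower bound 0, and the links $(S_{i-1},T_i,S_i)$. We add the following chains.

- Each of the two literals of $x\in X_\rho$ has a chain from the variable node of $x$. Its first $K_\rho$ targets are all the clock node of $x$, and we call these links *clock links*. Its remaining targets are the clauses that contain the literal.
- The literal "$y_i=\beta$" has a chain from the variable node of $y_i$. Its targets are the clauses that contain the literal, followed by $\Theta_i^{1-\beta}$ occurrences of the test node $(i,1-\beta)$.
- Each sensor $s$ has $Q$ chains from $P_s$. The targets of each are the test nodes $(i,\beta)$ with $s\in Z_i^\beta$, once each.

Let $\Lambda$ be 2 plus the number of links that are not clock links. It does not depend on the $K_\rho$, and $Q\le\Lambda$. Put $j^*=\lfloor q/2\rfloor$, so that $|c_{j^*}|=\max_j|c_j|$, and let
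$$\ell=2^{q+1}\Lambda,\qquad K_\rho=\ell+k-\rho,\qquad U_\rho=|c_{j^*}|K_\rho,\qquad N=U_1+1,\qquad\tau_\rho=N-U_\rho .$$
Then $1=\tau_1<\dots<\tau_k\le N-\ell$.

*Demoter has $N$ turns, and Promoter's $\rho$th turn comes directly after her $\tau_\rho$th.* If Promoter is to move first, we exchange the first two turns. The proof covers both orders.

### Cubes

Let $J$ be an index set with one element for each node and $q-1$ further elements for each link. Identify each node with its unit vector in $\mathbb Z^J$, and let $e_{G,3},\dots,e_{G,q+1}$ be the unit vectors belonging to link $G$. The *cube* of $G=(S,T,S')$ has the vertices
$$S+\iota_1(T-S)+\iota_2(S'-S)+\sum_{l=3}^{q+1}\iota_le_{G,l},\qquad\iota\in\{0,1\}^{q+1}.$$
Let $v_G(P)$ be $+1$ if $P$ is a vertex with $\sum_l\iota_l$ odd, $-1$ if it is a vertex with $\sum_l\iota_l$ even, and 0 otherwise.

A *site* is a node or a vertex of a cube. The only nodes in the cube of $G$ are $S$, $T$, and $S'$. Its other vertices lie in no other cube. Every site other than a clock node lies in at most $\Lambda$ cubes.

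A *setting* $w$ gives each link $G$ a state $w_G\in\{0,1\}$, where 1 means on. The *balance* of a site $P$ is
$$z_P(w)=\sum_Gv_G(P)w_G .$$
At a node, this is the number of units received minus the number taken. Put $\mathrm{lo}_P=-1$ for sites that are not nodes. Put $\mathrm{hi}_P=\mathrm{lo}_P$ for clock nodes and $\mathrm{hi}_P=\Lambda$ for all other sites. Then $0\le\mathrm{hi}_P-\mathrm{lo}_P\le2\Lambda$. Call $w$ *admissible* if $\mathrm{lo}_P\le z_P(w)\le\mathrm{hi}_P$ for all sites $P$.

A truth assignment and numbers $n_s\in\{0,\dots,Q\}$, one for each sensor, determine a *standard setting*. In it, all links in the chains of true literals and in the first $n_s$ chains of each sensor $s$ are on, and the other links are off. Thus $z_{P_s}=-n_s$. A standard setting is admissible as soon as it meets the lower bounds at the clause nodes and test nodes.

Let $w^0$ be the standard setting for the all-true assignment with all $n_s=Q$. It is admissible. Write $z_P^0=z_P(w^0)$.

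We next map the sites to integers without creating accidental short relations.

**LEMMA 9.** *One can compute in polynomial time a linear map $\mathrm{val}\colon\mathbb Z^J\to\mathbb Z$ that is injective and polynomially bounded on the sites and has the following property. Let $\eta$ be an integer-valued function on the sites with $\sum_P|\eta(P)|\le q2^{q+1}$, and let $r\le q$. If $\eta$ annihilates $1,\mathrm{val},\dots,\mathrm{val}^r$, then it annihilates every polynomial on $\mathbb Z^J$ of degree at most $r$.*

**Proof of Lemma 9.** For each such $\eta$ and each $r'\in[q]$, consider $\sum_P\eta(P)\langle P,\omega\rangle^{r'}$ as a polynomial in $\omega\in\mathbb Z^J$. It is the zero polynomial exactly if $\eta$ annihilates all monomials of degree $r'$. Since $q$ is constant, there are polynomially many of these polynomials, and each has constantly many terms.

Fix the coordinates of $\omega$ one at a time, keeping all the nonzero polynomials nonzero. At each step each polynomial excludes at most $q$ values, so a polynomially bounded value is available. Let $\mathrm{val}(P)=\langle P,\omega\rangle$. Injectivity follows by taking $r'=1$ and letting $\eta$ be $1$ at one site and $-1$ at another. ❑ Lemma 9

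### Candidates, slots, and demands

A *cell* is a pair $(P,j)$, where $P$ is a site and $j\in\{0,\dots,q\}$ is a *layer*. The game has the following candidates.

- Each site has one *counter*. The counter of $P_s$ is sensor $s$.
- Each link has $|c_j|$ *switches* in layer $j$, for each $j$.
- Each cell has one *filler*.
- All other candidates are *dummies*.

Let $h$ be the number of nondummies, let $h'$ be the number of counters and switches, and let $W$ be the maximum of $|\mathrm{val}|$ on the sites. Put
$$L=h\,(kf(h)+2\Lambda),\qquad B=2^{q+3}\,q!\,(N+L)(W+h+q)^q,\qquad b=B^3h'.$$

Identify the cell $(P,j)$ with the slot $B^2+B\,\mathrm{val}(P)+j$. Cells lie strictly between $B^2/2$ and $2B^2$, and cells of different sites are at distance at least $B-q$. The slots $B^3i$, $i\in[h']$, are *parking slots*.

Every candidate is identified with one slot, her *home*. The counters and switches get the parking slots, each filler gets her cell, and the dummies get the remaining slots. Every maximal interval of dummy slots has more than $L$ elements.

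For an admissible setting $w$, define a matrix $M^w$ as follows, and write $M^0$ for $M^{w^0}$.

- The counter of $P$ holds $c_j(z_P(w)-\mathrm{lo}_P)$ copies of $(P,j)$ if $c_j>0$, and $|c_j|(\mathrm{hi}_P-z_P(w))$ copies if $c_j<0$.
- A switch of $G$ in layer $j$ holds one copy of $(P,j)$ for each of the $2^q$ vertices $P$ with $v_G(P)=(-1)^{w_G}\operatorname{sign}(c_j)$.
- The filler of cell $t$ holds $M^0(a,t)$ copies of the home of $a$, for each counter or switch $a$. This does not depend on $w$.
- Every candidate also holds as many copies of her own home as are needed to make $N$ in total.

A counter holds $2^{q-1}(\mathrm{hi}_P-\mathrm{lo}_P)\le\ell$ slots away from home, and a switch holds $2^q\le\ell$. The filler of $(P,j)$ holds at most $3\Lambda|c_j|\le\ell$ slots away from home, unless $P$ is a clock node. If $P$ is the clock node of $x\in X_\rho$, then exactly half of its $2K_\rho$ clock links are on in $w^0$, and so this filler holds exactly $K_\rho|c_j|\le U_\rho$ slots away from home. In particular, $M^w$ is nonnegative. Its diagonal does not depend on $w$.

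Let $D^0_a=\sum_tM^0(a,t)f(g+t)$. The demands are
$$D_a=\begin{cases}D_a^0-\kappa z_P^0&\text{if $a$ is the counter of a sensor node $P$,}\\ D_a^0-\kappa(z_P^0-\mathrm{lo}_P)&\text{if $a$ is the counter of another site $P$,}\\ D^0_a&\text{otherwise.}\end{cases}$$
By (F1), the demand of a counter is what Demoter would charge her at balance 0 or at balance $\mathrm{lo}_P$, respectively. So $0\le D_a\le Nf(g+b)$ for all $a$.

Finally, let $\Gamma=qNb^q+kf(b)+2\kappa\Lambda$, and choose $g\ge g_0$ such that
$$\Delta^rf(g)>\Gamma\,\Delta^{r+1}f(g)\quad\text{for }1\le r<q.\tag{5}$$
Since $\Delta^rf$ has degree $q-r$ and a positive leading coefficient, some $g=O(\Gamma)$ works. All numbers in the game are polynomially bounded, and the construction takes polynomial time.

### The matrices with which Demoter wins

**LEMMA 10.** *Let $w$ be admissible. All row and column sums of $M^w$ equal $N$. If a play ends with $M=M^w$, and $R(s)\ge-\kappa z_{P_s}(w)$ for all sensors $s$, then Demoter wins it.*

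**Proof of Lemma 10.** The row sums are $N$ by definition. The fillers make $M^0$ symmetric, so its column sums are $N$ too. Turning $G$ on changes the number of copies of $(P,j)$ held by each of its layer-$j$ switches by $-\operatorname{sign}(c_j)v_G(P)$. Hence, in passing from $M^0$ to $M^w$, the switches' total at $(P,j)$ changes by $-c_j(z_P(w)-z_P^0)$. The counter's entry changes by the opposite amount.

On one layer of a cube, the slot is an affine function of $\iota$. So by (F3), Demoter charges a switch the same amount in both states. By (F1), she charges the counter $a$ of $P$ the amount $D_a^0+\kappa(z_P(w)-z_P^0)$. All other rows are as in $M^0$. Now (3) follows from the definition of the demands. ❑ Lemma 10

The main work is the following converse.

**LEMMA 11.** *Suppose that Promoter always gives the nondummies the first $h$ slots and that Demoter wins the play. Then there is a setting $w$ with the following properties.*

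1. *In $M$, every switch of every link $G$ has the row prescribed above for the state $w_G$.*
2. *$z_P(w)\ge\mathrm{lo}_P$ for every site $P$, and $R(s)\ge-\kappa z_{P_s}(w)$ for every sensor $s$.*
3. *If $P$ is the clock node of $x\in X_\rho$, then the candidates other than switches together hold at most $\tau_\rho$ copies of $(P,j^*)$.*

**Proof of Lemma 11.** Let $\xi_a(t)=M(a,t)-M^0(a,t)$ and $\mu_r(a)=\sum_t\xi_a(t)\binom tr$. All row and column sums of $M-M^0$ vanish. Hence $\mu_0(a)=0$ for all $a$, and $\sum_a\mu_r(a)=0$ for all $r$. Also, $|\mu_r(a)|\le Nb^q$ for $r\le q$.

*Step 1: Moments.* By (3) and (F1),
$$\sum_{r=1}^q\Delta^rf(g)\,\mu_r(a)\ \ge\ -R(a)-2\kappa\Lambda\ \ge\ -kf(b)-2\kappa\Lambda.\tag{6}$$
Let $1\le r<q$, and suppose that all moments of order less than $r$ vanish. If $\mu_r(a)\le-1$, then the left side of (6) is at most $-\Delta^rf(g)+qNb^q\Delta^{r+1}f(g)$. By (5), this is less than $-kf(b)-2\kappa\Lambda$. So all $\mu_r(a)$ are nonnegative. As their sum is zero, they all vanish.

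By induction, every $\xi_a$ annihilates all polynomials of degree less than $q$. For a nondummy $a$ we have $R(a)\le kf(h)$, so the first inequality of (6) gives $\mu_q(a)\ge-L/h$.

*Step 2: Dummies stay at home.* The sum of $\mu_2(a)$ over the dummies is at most $L$. Indeed, it is zero if $q>2$, and if $q=2$ it is minus the sum over the nondummies.

For a dummy $a$ and an integer $t'$, put
$$\Phi_a(t')=\sum_t\xi_a(t)\max(t-t',0).$$
The slots that $a$ holds have mean $a$. So by convexity, $\Phi_a(t')$ is a nonnegative integer. Also, $\sum_{t'=1}^b\Phi_a(t')=\mu_2(a)$. Let $\Phi$ be the sum of the $\Phi_a$ over all dummies. Then $\sum_{t'=1}^b\Phi(t')\le L$. At a dummy slot $t'$ we have
$$\Phi(t'+1)-2\Phi(t')+\Phi(t'-1)=\sum_{a\text{ dummy}}M(a,t')-N\le0 .$$
Thus $\Phi$ is concave and nonnegative on each maximal interval of dummy slots, extended by its two neighbors. If $\Phi$ were positive at one slot of such an interval, it would be at least 1 at all of them. But there are more than $L$ of them.

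Hence $\Phi_a(a)=0$ for each dummy $a$. So $a$ holds no slot above her mean, and $M(a,a)=N$.

It follows that nondummies hold only cells and parking slots. It also follows that their values $\mu_q(a)$ sum to zero, so $|\mu_q(a)|\le L$ for each of them. Therefore
$$\Big|\sum_t\xi_a(t)t^q\Big|\le q!\,L\qquad\text{and}\qquad\Big|\sum_t\xi_a(t)t^2\Big|\le2L.\tag{7}$$

*Step 3: Separating cells from parking slots.* We use the fact that an integer polynomial that vanishes at $B$, and whose coefficients are smaller than $B$ in absolute value, is zero.

For a nondummy $a$, write $\xi_a=\xi_a^{\rm cell}+\xi_a^{\rm park}$ according to the type of slot. The equation $\sum_t\xi_a(t)t=0$ reads
$$B^3\sum_i i\,\xi_a(B^3i)+B^2\sum_{P,j}\xi_a(P,j)+B\sum_{P,j}\xi_a(P,j)\,\mathrm{val}(P)+\sum_{P,j}\xi_a(P,j)\,j=0 .$$
The four coefficients are at most $2N(W+h+q)<B$ in absolute value, so they vanish. Together with $\mu_0(a)=0$, this shows that both parts of $\xi_a$ annihilate $1$ and $t$.

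The number $\sum_t\xi_a^{\rm park}(t)t^2$ is a multiple of $B^6$. By (7), its absolute value is at most $8NB^4+2L<B^6$. So $\xi_a^{\rm park}$ annihilates $t^2$ as well.

If $a$ is a counter or a switch, then the only parking slot she holds in $M^0$ is her home. Therefore $\sum_{t\text{ parking}}M(a,t)(t-a)^2=0$, which gives $\xi_a^{\rm park}=0$.

*Step 4: Counters and fillers.* Let $a$ be the counter of $P$ or the filler of a cell of $P$, and let $t_0$ be the slot $(P,0)$. By Step 3 and (7),
$$\sum_{t\text{ cell}}M(a,t)(t-t_0)^2\le Nq^2+2L<(B-q)^2 .$$
So all cells that $a$ holds belong to $P$.

If $a$ is the counter, then (F2) gives $\xi_a(P,j)=\lambda_ac_j$ for some $\lambda_a$. Nonnegativity of her entry at $(P,q)$ gives
$$z_P^0+\lambda_a\ge\mathrm{lo}_P.\tag{8}$$
If she is a sensor, then (3) also gives
$$R(a)\ge-\kappa(z_P^0+\lambda_a).\tag{9}$$

Now let $a$ be a filler. The only cell she holds in $M^0$ is her home, so Step 3 gives
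$$\sum_{t\text{ cell}}M(a,t)(t-a)^2=\sum_t\xi_a(t)t^2 .$$
If $q>2$, this is zero, so $\xi_a^{\rm cell}=0$, and we put $\lambda_a=0$. If $q=2$, then (F2) gives $\xi_a(P,j)=\lambda_ac_j$ for some $\lambda_a$. The displayed sum then equals $2\lambda_a$, so $\lambda_a\ge0$.

In both cases $\lambda_ac_{j^*}\le0$ for every filler, because $c_{j^*}=-2$ when $q=2$. So no filler holds more copies of $(P,j^*)$ than she does in $M^0$. The counter of a clock node holds no cells in $M^0$, and so by Step 3 she holds none in $M$. For the clock node $P$ of $x\in X_\rho$, the fillers hold $N-U_\rho=\tau_\rho$ copies of $(P,j^*)$ in $M^0$. This proves statement 3.

*Step 5: Switches.* Let $a$ be a switch of $G=(S,T,S')$ in layer $j_0$. By Step 3, she holds exactly $2^q$ cells, counted with multiplicity, and $\xi_a$ is supported on cells. So $\sum_t|\xi_a(t)|\le2^{q+1}$. By Step 1 and (7), the sum
$$\sum_{P,j}\xi_a(P,j)\,(B\,\mathrm{val}(P)+j)^r$$
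is zero for $r<q$ and has absolute value at most $q!L$ for $r=q$. Expand it in powers of $B$. Since $2^{q+1}(W+q)^q+q!L<B$, all coefficients vanish, except possibly the constant coefficient for $r=q$. Put
$$\eta(P)=\sum_j\xi_a(P,j),\qquad\eta'(P)=\sum_j(j-j_0)\,\xi_a(P,j).$$
We have shown that $\eta$ annihilates $\mathrm{val}^r$ for $0\le r\le q$ and that $\eta'$ does so for $0\le r\le q-1$. By Lemma 9, $\eta$ annihilates all polynomials on $\mathbb Z^J$ of degree at most $q$, and $\eta'$ annihilates all those of degree at most $q-1$.

Let $I\subseteq J$ consist of the indices of $T,S',e_{G,3},\dots,e_{G,q+1}$. The quadratic polynomial
$$\sum_{i\in I}\zeta_i(\zeta_i-1)+(\zeta_S+\zeta_T+\zeta_{S'}-1)^2+\sum_{i\notin I\cup\{S\}}\zeta_i^2$$
is nonnegative for $\zeta\in\mathbb Z^J$ and vanishes exactly at the vertices of the cube of $G$. Since $\eta$ annihilates it, all cells that $a$ holds belong to vertices of that cube. On the cube, the coordinates in $I$ are the $\iota_l$. So by (F3), $\eta$ is an integer multiple of $v_G$. As $M$ is nonnegative, $a$ holds exactly one cell at each vertex of one parity class, and none at the other class.

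It remains to determine the layers of these cells. Suppose $a$ holds $(P,j)$. The Hamming distance $\delta$ from $P$ is an affine function of $\iota$. The polynomial
$$\prod_{i=1}^{\lfloor(q+1)/2\rfloor}(\delta-2i)$$
is nonzero at $P$ and vanishes at all other vertices of the same parity. Its degree is at most $q-1$, because $q\ge2$. The function $\eta'$ annihilates this polynomial and is supported on the parity class of $P$. So $j-j_0=\eta'(P)=0$. Thus $a$ has one of her two prescribed rows, and we call her on or off accordingly.

*Step 6: Consistency.* By Step 4 and the vanishing column sums, every site $P$ satisfies
$$\sum_{a\text{ switch}}\xi_a(P,j)=-\lambda_Pc_j\quad\text{for all }j,\tag{10}$$
where $\lambda_P$ is the sum of the $\lambda_a$ over the counter and the fillers of $P$.

Fix a link $G$, and let $P$ be a vertex of its cube that lies in no other cube. If $\nu_j$ of the layer-$j$ switches of $G$ are on, then the left side of (10) is $-v_G(P)\,c_j\,(\nu_j/|c_j|-w_G^0)$. So $\nu_j/|c_j|$ does not depend on $j$. Since $c_q=1$, its value is 0 or 1. Define $w_G$ to be this value. This proves statement 1.

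For an arbitrary site $P$, equation (10) now says that $z_P(w)=z_P^0+\lambda_P$. Fillers have $\lambda_a\ge0$. Hence $z_P(w)\ge z_P^0+\lambda_a$ for the counter $a$ of $P$, and statement 2 follows from (8) and (9). ❑ Lemma 11

### The strategies

**CLAIM 12.** *If $\Psi$ is false, then Promoter has a winning strategy.*

**Proof of Claim 12.** Promoter builds a truth assignment during the play. At his $\rho$th move he chooses the values $\beta_i$ of the variables in $Y_\rho$ according to a strategy that falsifies $\Psi$. He moves as in Lemma 8(2), giving the nondummies the first $h$ slots.

He determines the value of $x\in X_\rho$ after Demoter's move number $\tau_\rho+1$. If $\rho<k$, this is before his turn $\rho+1$. Let $P$ be the clock node of $x$. He looks for the first move in which Demoter gave $(P,j^*)$ to a layer-$j^*$ switch of a clock link $G$ of $x$. Exactly one of the two prescribed rows of that switch contains $(P,j^*)$. If it is the row for "on," he makes the literal whose chain contains $G$ true. Otherwise he makes that literal false. If there has been no such move, he sets $x$ arbitrarily. The resulting assignment falsifies $\varphi$.

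Suppose that Demoter wins the play, and take $w$ from Lemma 11. The lower bounds at the chain nodes imply that the links that are on form an initial segment of each chain. The lower bounds at the variable nodes imply that at most one of the two chains of a variable has a link that is on. We show that the chain of a false literal gives nothing to any clause node.

Let $x\in X_\rho$, and let $P$ be its clock node. By statement 3 of the lemma, one of Demoter's first $\tau_\rho+1$ moves gave $(P,j^*)$ to a switch. By statement 1, this was a layer-$j^*$ switch of a clock link of $x$. So Promoter found a link $G$ as above and read its state $w_G$ correctly. If $G$ is on, then it lies in the chain of the true literal, and the other chain is entirely off. If $G$ is off, then it lies in the chain of the false literal, and all later links of that chain are off. These include all of its links whose targets are clauses.

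Now consider $y_i$, and let $\beta=1-\beta_i$. Exactly $-z_{P_s}(w)$ chains of sensor $s$ have a link that is on. So by statement 2 and Lemma 8(2), the sensor chains give the test node $(i,\beta)$ at most
$$\sum_{s\in Z_i^\beta}-z_{P_s}(w)\ \le\ R(Z_i^\beta)/\kappa\ =\ H_i^\beta/\kappa\ <\ \Theta_i^\beta$$
units. This node must therefore also receive a unit from the chain of the true literal "$y_i=\beta_i$." Hence the chain of the false literal is entirely off.

Every clause node receives a unit, so every clause contains a true literal. This is a contradiction. ❑ Claim 12

**CLAIM 13.** *If $\Psi$ is true, then Demoter has a winning strategy.*

**Proof of Claim 13.** After Promoter's $\rho$th move, Demoter gives each $y_i\in Y_\rho$ the value $\beta_i$ from Lemma 8(1). She then chooses values for $X_\rho$ according to a strategy that verifies $\Psi$. After his last move she knows an assignment satisfying $\varphi$, and she knows all numbers $R(s)$. Let $w$ be the standard setting for this assignment with $n_s=\min(Q,\lfloor R(s)/\kappa\rfloor)$.

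We check that $w$ is admissible. Each clause node receives a unit. The test node $(i,1-\beta_i)$ receives enough from the chain of "$y_i=\beta_i$." The test node $(i,\beta_i)$ receives $\sum_{s\in Z_i^{\beta_i}}n_s$ units. This suffices if one of the summands is $Q$. Otherwise, by Lemma 8(1) and (4),
$$\kappa\sum_{s\in Z_i^{\beta_i}}n_s\ \ge\ R(Z_i^{\beta_i})-(\kappa-1)r_i\ \geq\ H_i^{\beta_i}+\gamma_i-(\kappa-1)r_i\ >\ H_i^{\beta_i},$$
so the sum is at least $\Theta_i^{\beta_i}$. Since also $\kappa n_s\le R(s)$, Lemma 10 shows that Demoter wins if her moves add up to $M^w$. It remains to show that she can achieve this although she learns $w$ only gradually.

For $x\in X_\rho$, define the *block* of $x$ as follows. It contains the switches of the links in the two chains of $x$. It also contains the counters and fillers of all vertices of these links' cubes, except for the clause nodes. Blocks of different variables are disjoint.

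Let $A_x$ be the principal submatrix of $M^w$ on the block of $x$, where candidates are identified with their homes. It depends only on the value of $x$. The only slots outside the block that its members hold are the cells of clause nodes held by its switches. There are at most $2^q\Lambda\le\ell$ such copies in total. Moreover, all diagonal entries of $A_x$ are at least $N-U_\rho=\tau_\rho$.

So subtracting $\tau_\rho$ from each diagonal entry of $A_x$ leaves a nonnegative matrix $A_x'$. By adding at most $\ell$ units to $A_x'$, we can make all its row and column sums equal to $U_\rho$. Decompose the result by (F4), and discard the at most $\ell$ permutations that use an added unit. This leaves at least $U_\rho-\ell$ permutations of the block whose sum is entrywise at most $A_x'$. Keep exactly $U_\rho-\ell$ of them. They can be chosen knowing only the value of $x$.

Demoter makes her first $N-\ell$ moves as follows. Candidates outside all blocks get their homes; their diagonal entries in $M^w$ are at least $N-\ell$. On the block of $x\in X_\rho$, she plays the identity in her first $\tau_\rho$ moves. Before her next move Promoter has made his $\rho$th move, so she knows the value of $x$. In moves $\tau_\rho+1,\dots,N-\ell$ she plays on this block the $U_\rho-\ell$ permutations just found.

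The sum of these $N-\ell$ moves is entrywise at most $M^w$. The difference has all row and column sums equal to $\ell$. Since $\tau_k\le N-\ell$, she knows $w$ before her next move. By (F4), she can realize the difference with her last $\ell$ moves. ❑ Claim 13

Claims 12 and 13 complete the proof. ❑ Theorem 3
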